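\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{How Well Can a Network Adapt? Optimal Welfare and Ratchets of Weak Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A society notices that its environment has changed when someone is taking the action that used to be worse. How well can it adapt if its network is designed as well as possible? We study a version of the model of Acemoglu, Ozdaglar and Pattathil in which every weak link has its own Poisson clock of rate $\gamma$. There are $n$ myopic agents and two actions, the better action is redrawn at rate $\lambda$, and trembles occur at total rate $\epsilon$. For fixed $\lambda,\gamma$ and all $\epsilon\le\gamma$, we determine the smallest long-run welfare loss over all networks up to factors polylogarithmic in $n$. It is $n^{-\kappa}+\min\{1,\log(\gamma/\epsilon)/n\}$, where $\kappa=\min\{1/2,\lambda/(\lambda+2\gamma)\}$. The loss can be made to vanish if and only if $\log(\gamma/\epsilon)=o(n)$, whereas stars already fail at some polynomially small tremble rates. The construction rests on a ratchet: a tree of two-way links that turns the fluctuations of the environment into one-way influence and preserves diversity for exponentially long. Finally, when $\gamma\gg\lambda\log n$ and $\epsilon\ll\lambda$, no network does appreciably better than random choice.
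\end{abstract}

\section{Introduction}

Communication spreads the better action, and in doing so it removes the people who would notice when that action stops being better. Acemoglu, Ozdaglar and Pattathil (2023), henceforth AOP, formalize this tension. They show that a society with only strong links does little better than chance. They propose as the remedy a star, in which a large, tightly knit core is joined by weak links to many isolated agents.

Three questions remain. How close to full efficiency can a society of a given size come? How much does it need trembles, the outside source of diversity? And can a well-chosen network always make up for faster communication? We answer these questions over the class of all networks, in a version of the AOP model in which the speed of a single weak link is the primitive.

\subsection{Main Argument}

Strong links partition $n$ myopic agents into islands. Each weak link fires at rate $\gamma$, and if its two islands disagree, both adopt the better of the two actions. The better action is redrawn at rate $\lambda$, and trembles occur in the society as a whole at rate $\epsilon$. The loss of a network is the long-run fraction of agents who take the worse action.

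Our main result, Theorem \ref{thm:main}, is that for fixed $\lambda,\gamma$ and every $\epsilon\le\gamma$ the smallest possible loss is, up to logarithmic factors, the largest of
\[
n^{-1/2},\qquad n^{-\lambda/(\lambda+2\gamma)},\qquad \min\Big\{1,\frac{\log(\gamma/\epsilon)}{n}\Big\}.
\]
Each term comes from an obstacle that every network faces. First, consulting a dissenter converts her whenever the majority is right, so frequent checks require many dissenters. Second, a long calm period removes all dissenters who are within quick reach of the majority. Third, a society that is nearly always right is always near consensus, and only a tremble can end a consensus.

The surprise is that the third obstacle is so mild. A star falls into consensus in polynomial time, as does every connected network of logarithmic diameter. Such networks are useless when trembles are rarer than every power of $1/n$. We construct a tree on which diversity lasts for a time exponential in its size (Theorem \ref{thm:ratchet}). All its links are two-way, and the two actions are treated symmetrically. Nevertheless, the boundary between the actions drifts away from a designated root, whichever action that root holds. A few such trees attached to a star restore its diversity soon after each collapse, and the resulting network attains the optimal rate.

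Network design cannot, however, offset arbitrarily fast communication. The optimal exponent begins to deteriorate at $\gamma=\lambda/2$. Once $\gamma\gg\lambda\log n$, every network has welfare close to $1/2$ if $\epsilon\ll\lambda$ (Theorem \ref{thm:speed}).

\subsection{Broader Context}

Our dynamics is a biased voter model (Williams and Bjerknes, 1972) whose bias changes sign at random times. In the related Moran process with constant selection, diversity is lost in polynomial time on unweighted undirected graphs (D\'iaz et al., 2014), while directed graphs can keep it for exponentially long (D\'iaz et al., 2016). Brewster et al.\ (2025) find the same contrast under neutral evolution. Their longest-lived structure is a star whose arms have one-way edges pointing to the center. Our arms have a similar effect without any one-way edge.

Fluctuating selection in well-mixed populations is studied by Ashcroft, Altrock and Galla (2014) and Danino and Shnerb (2018). The way the leaves of a star shelter the worse action resembles the storage effect of Chesson and Warner (1981). The idea that an asymmetric periodic structure can turn unbiased forcing into directed motion comes from the physics of ratchets (Magnasco, 1993; Doering, Horsthemke and Riordan, 1994). We are not aware of an earlier use of it to sustain diversity on an undirected network.

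\subsection{Economics and Probability Literatures}

The closest work is AOP, who build on the weak ties of Granovetter (1973). We take from them the environment, the two kinds of links, the trembles, the welfare criterion and the star. Their optimality theorem compares networks of a fixed size as $\epsilon\to0$, and they also argue that large stars can approach full efficiency. Their rule for activating links differs from ours, as Section \ref{sec:info} explains, so our results neither imply nor contradict that theorem.

Social learning about a changing state is also studied by Moscarini, Ottaviani and Smith (1998), Frongillo, Schoenebeck and Tamuz (2011), Dasaratha, Golub and Hak (2023), and L\'evy, P\k{e}ski and Vieille (2024). Agents in those models have access to fresh private signals, which ours lack. Squintani and V\"alim\"aki (2002) study imitation and experimentation in a changing environment under random matching. Lazer and Friedman (2007) and Zollman (2010) show by simulation that sparse communication can help by prolonging diversity.

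Our bounds over all networks use an inequality for first-passage times, Lemma \ref{lem:fpp}. It is an exponential counterpart of a variance bound of Aldous (2016), and its proof follows his use of the monotone set-valued Markov chain.

\subsection{Rest of the Paper}

Section \ref{sec:model} sets up the model and Section \ref{sec:eq} describes equilibrium play. Section \ref{sec:adapt} presents the ratchet and the optimal loss. Section \ref{sec:fast} treats fast communication, and Section \ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Network}

A network $G$ consists of $n\ge2$ agents and undirected links, each of which is \emph{strong} or \emph{weak}. An \emph{island} is a connected component of the strong links. The weak links between different islands make the islands into a multigraph. Two islands may be joined by several weak links, held by different pairs of agents. Connectedness, components and diameter always refer to this multigraph.

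\subsection{Actions and Rewards}

Time is continuous and the actions are $0$ and $1$. The state $\theta(t)\in\{0,1\}$ is the action that currently pays one unit more than the other. It is uniform at time $0$ and is redrawn uniformly at rate $\lambda$, so it \emph{switches} at rate $\lambda/2$. An agent is \emph{right} if she plays $\theta(t)$ and \emph{wrong} otherwise. Agents maximize their current expected payoff. We set the coordination payoff of AOP to zero, a case that their model allows.

\subsection{Information Structure}\label{sec:info}

The members of an island share all observations instantly. They observe only the following.
\begin{itemize}
\item Each weak link \emph{fires} at the times of its own Poisson clock of rate $\gamma$. Its two ends then see each other's action. If the actions differ, they compare payoffs and learn $\theta(t)$.
\item At rate $\epsilon$, a uniformly chosen agent \emph{trembles}. She tries the other action for an instant and learns $\theta(t)$.
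\end{itemize}
All clocks are independent of each other and of the state.

AOP instead have one clock for the whole society. It selects a link among those whose ends disagree, and the selected link then rests for a random time. In our version, how often two people meet depends neither on their actions nor on the rest of the network. Thus $\gamma$ describes the communication technology, which the designer takes as given.

\section{Equilibrium and Welfare}\label{sec:eq}

Under the \emph{imitation rule}, each agent starts with action $0$ and thereafter plays the most recent value of the state that her island has learned.

\begin{lemma}\label{lem:bne}
On every network, the imitation rule is a Bayesian-Nash equilibrium.
\end{lemma}

We study this equilibrium throughout. The state and the actions of the islands form a finite Markov chain. We call an action profile a \emph{consensus} if all islands agree, and \emph{diverse} otherwise. For $\epsilon>0$ the chain has a unique stationary distribution, because trembles can lead from anywhere to a given consensus.

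\begin{definition}
The welfare $\mathcal S^G$ is the stationary expected fraction of agents who are right. The loss is $L^G=1-\mathcal S^G$. The optimal loss $L^*(n,\epsilon)$ is the minimum of $L^G$ over all networks with $n$ agents, connected or not.
\end{definition}

Since payoff shocks are Poisson, $\mathcal S^G$ is also the long-run fraction of agents who are right just before a shock, which is the criterion of AOP. Random choice gives $1/2$.

\section{Adaptation with Rare Trembles}\label{sec:adapt}

\subsection{Low Welfare in Small Worlds}

A \emph{star} has one island, the \emph{core}, and some single agents, the \emph{leaves}, each joined to the core by one weak link. Our first result shows that stars depend heavily on trembles.

\begin{proposition}\label{prop:small}
Let $G$ be connected with diameter $D$. From any profile, and for any $\epsilon\ge0$, the expected time to reach consensus is at most $(2/\lambda)(2^Dn)^{\lambda/\gamma}$. For $\epsilon>0$,
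\[
\mathcal S^G\le\frac12+\frac{2\epsilon}{\lambda}\,(2^Dn)^{\lambda/\gamma}.
\]
\end{proposition}

For a fixed network, welfare therefore tends to $1/2$ as $\epsilon\to0$, and what matters is how $\epsilon$ compares with $n$. Every sequence of stars fails when $\epsilon\, n^{\lambda/\gamma}\to0$. Every sequence of connected networks with diameter $O(\log n)$ fails when $\epsilon$ decays faster than all powers of $n$.

\subsection{A Ratchet of Weak Links}

Length alone offers little protection. On a path, the boundary between the two actions moves one way in one state and back in the other, with no net drift. The following structure creates a drift.

\begin{definition}\label{def:arm}
An \emph{arm} of length $\ell$ and width $M$ consists of a \emph{root} island $z_0$ and cells $k=1,\dots,\ell$. Cell $k$ has three islands $x_k,y_k,z_k$, with $M$, $1$ and $2$ agents respectively. The agent $y_k$ has a weak link to each agent of $x_k$, to each agent of $z_k$, and to one agent of $z_{k-1}$. The root has as many agents as all the cells together. The arm is attached to a core by one weak link from $z_\ell$, the \emph{exit link}.
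\end{definition}

With each connection labeled by its number of weak links, an arm looks as follows:
\[
\begin{array}{ccccccccccccc}
&&x_1&&&&x_2\\
&&\big|\rlap{$\scriptstyle M$}&&&&\big|\rlap{$\scriptstyle M$}\\
z_0&\overset{1}{\text{---}}&y_1&\overset{2}{\text{---}}&z_1&\overset{1}{\text{---}}&y_2&\overset{2}{\text{---}}&z_2&\cdots&z_\ell&\overset{1}{\text{---}}&\text{core}.
\end{array}
\]
The width $M$ will be a constant that depends only on $\lambda/\gamma$.

\begin{theorem}[Diversity without trembles]\label{thm:ratchet}
Fix $\lambda,\gamma>0$ and let $\epsilon=0$. There are $c,C>0$ such that the following holds for all large $n$. Some connected network with $n$ agents, made of two arms and a core and with at most $C$ links per agent, has an initial profile from which
\[
\P(\text{consensus is reached by time }e^{cn})\le e^{-cn}.
\]
On every connected network with $n$ agents, the expected time to reach consensus is at most $e^{Cn}$.
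\end{theorem}

To see where the drift comes from, suppose that an action has just captured $y_k$. For a short time $x_k$ still holds the other action. If the state switches during that time, $x_k$ reverses the capture almost at once. When the capture came from the side of the core, the reversal would otherwise have to wait for the single link from $z_{k-1}$. When it came from the side of the root, the reversal could use the faster double link from $z_k$. The island $x_k$ therefore helps the root's action more than it helps the other one. Each cell pushes the boundary slightly toward the core, and overturning the root requires overcoming all these pushes in succession.

\subsection{The Optimal Loss}

An \emph{anchored star} is a star with some number of arms attached to its core. Define
\[
\kappa=\min\Big\{\frac12,\ \frac{\lambda}{\lambda+2\gamma}\Big\},\qquad
\delta=\min\Big\{1,\ \frac{\log(\gamma/\epsilon)}{n}\Big\}.
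\]

\begin{theorem}[Optimal loss over all networks]\label{thm:main}
Fix $\lambda,\gamma>0$. There are $c,C>0$, depending only on $\lambda/\gamma$, such that for all $n\ge2$ and $0<\epsilon\le\gamma$,
\[
c\Big(\frac{n^{-\kappa}}{\log n}+\delta\Big)\ \le\ L^*(n,\epsilon)\ \le\ C\Big(n^{-\kappa}\log^3n+\delta\log\frac e\delta\Big),
\]
where the last term is $0$ if $\delta=0$. The upper bound is attained by an anchored star.
\end{theorem}

The next corollary follows directly from Theorem \ref{thm:main} and Proposition \ref{prop:small}.

\begin{corollary}
Fix $\lambda,\gamma>0$ and let $0<\epsilon_n\le\gamma$. Some sequence of networks has welfare tending to $1$ if and only if $\log(\gamma/\epsilon_n)=o(n)$. If $\epsilon_n=\gamma\exp(-n^{\alpha})$ with $0<\alpha<1$, then
\[
L^*(n,\epsilon_n)=n^{-\min\{\kappa,\,1-\alpha\}+o(1)},
\]
while the welfare of every sequence of stars tends to $1/2$.
\end{corollary}

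The parts of an anchored star have separate tasks. The core holds nearly everyone. The $m$ leaves detect ordinary changes of state, at a cost of order $m/n$. A typical change is detected after a delay of order $1/m$. However, a calm period of length $(\log m)/\gamma$ converts all the leaves, and a fraction $m^{-\lambda/(2\gamma)}$ of calm periods are that long. The larger of these two losses, balanced against $m/n$, gives $m\approx n^{1-\kappa}$ and explains the change of regime at $\gamma=\lambda/2$.

The arms repair these collapses. Each root keeps the action it acquired at some remote tremble and keeps sending it to the core. An arm of length of order $\log(n/\epsilon)$ holds its action until the next tremble hits it. With logarithmically many arms, both actions are very likely to be stored somewhere.

The lower bound says that no other architecture improves on these powers of $n$. One might hope to place dissenters where they are slow to be converted but quick to be heard. Lemma \ref{lem:fpp} rules this out on every network.

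\section{Adaptation with Fast Communication}\label{sec:fast}

Theorem \ref{thm:main} holds the speed of links fixed. The next result has explicit constants and allows it to grow with $n$.

\begin{theorem}[A speed limit]\label{thm:speed}
For all $\lambda,\gamma,\epsilon>0$ and every network with $n\ge2$ agents,
\[
\mathcal S^G\le\frac12+13\sqrt{\frac{\lambda\log n}{\gamma}}+3\sqrt{\frac{\epsilon}{\lambda}}.
\]
Conversely, if $\lambda,\epsilon>0$ are fixed and $\lambda\le\gamma_n=o(\log n)$, the star with $\lfloor\sqrt n\rfloor$ leaves has welfare tending to $1$.
\end{theorem}

When links are fast, the randomness in transmission times is negligible on the time scale of the environment. The worse action then takes as long to come back as it spent retreating, so each agent is wrong for about as long as she is right. Adaptation relies on a few transmissions that are unusually slow or unusually quick. A population of size $n$ supplies enough of them only while $\gamma/\lambda$ is at most of order $\log n$.

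\section{Discussion and Conclusions}\label{sec:disc}

Our results support the core and periphery design of AOP and identify what it lacks. Leaves detect change quickly, but they store diversity poorly. Arms store it for exponentially long, using only the fluctuations of the environment. For fixed link speed, the two together are optimal among all networks up to logarithmic factors. AOP also ask whether better communication can harm adaptation. In our model it does so even when the network is redesigned optimally in response.

Several questions remain open.
\begin{itemize}
\item The bounds in Theorem \ref{thm:main} differ by logarithmic factors, and we do not identify an exactly optimal network for a given $n$.
\item Our design uses knowledge of $\lambda/\gamma$ and $\epsilon$. It would be useful to know how much is lost without this knowledge.
\item Agents in the leaves and arms bear the cost of diversity. We have not asked whether they would keep their links voluntarily, or how patient agents in these positions would experiment.
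\end{itemize}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acemoglu, D., A. Ozdaglar, and S. Pattathil (2023). Learning, diversity and adaptation in changing environments: The role of weak links. arXiv:2305.00474.

Aldous, D. (2016). Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418.

Ashcroft, P., P. Altrock, and T. Galla (2014). Fixation in finite populations evolving in fluctuating environments. arXiv:1406.5619.

Brewster, D., J. Svoboda, D. Roscow, K. Chatterjee, J. Tkadlec, and M. Nowak (2025). Maintaining diversity in structured populations. arXiv:2503.09841.

Chesson, P. and R. Warner (1981). Environmental variability promotes coexistence in lottery competitive systems. \emph{American Naturalist} 117.

Danino, M. and N. Shnerb (2018). Fixation and absorption in a fluctuating environment. arXiv:1710.08807.

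Dasaratha, K., B. Golub, and N. Hak (2023). Learning from neighbours about a changing state. \emph{Review of Economic Studies} 90.

D\'iaz, J., L. Goldberg, G. Mertzios, D. Richerby, M. Serna, and P. Spirakis (2014). Approximating fixation probabilities in the generalized Moran process. \emph{Algorithmica} 69.

D\'iaz, J., L. Goldberg, D. Richerby, and M. Serna (2016). Absorption time of the Moran process. \emph{Random Structures \& Algorithms} 49.

Doering, C., W. Horsthemke, and J. Riordan (1994). Nonequilibrium fluctuation-induced transport. \emph{Physical Review Letters} 72.

Fortuin, C., P. Kasteleyn, and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics} 22.

Frongillo, R., G. Schoenebeck, and O. Tamuz (2011). Social learning in a changing world. arXiv:1109.5482.

Granovetter, M. (1973). The strength of weak ties. \emph{American Journal of Sociology} 78.

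Lazer, D. and A. Friedman (2007). The network structure of exploration and exploitation. \emph{Administrative Science Quarterly} 52.

L\'evy, R., M. P\k{e}ski, and N. Vieille (2024). Stationary social learning in a changing environment. \emph{Econometrica} 92.

Magnasco, M. (1993). Forced thermal ratchets. \emph{Physical Review Letters} 71.

Moscarini, G., M. Ottaviani, and L. Smith (1998). Social learning in a changing world. \emph{Economic Theory} 11.

Squintani, F. and J. V\"alim\"aki (2002). Imitation and experimentation in changing contests. \emph{Journal of Economic Theory} 104.

Williams, T. and R. Bjerknes (1972). Stochastic model for abnormal clone spread through epithelial basal layer. \emph{Nature} 236.

Zollman, K. (2010). The epistemic benefit of transient diversity. \emph{Erkenntnis} 72.

\endgroup

\section*{Appendix}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A\arabic{lemma}}
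\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}

We rescale time so that $\gamma=1$. The state then switches at rate $\mu=\lambda/(2\gamma)$, and $\epsilon$ stands for $\epsilon/\gamma$. Positive constants $c,C$ depend only on $\mu$ and may change from line to line.

When a link fires, both ends adopt the majority of their two actions and $\theta$. The dynamics is therefore \emph{monotone}: for given clocks, later actions are nondecreasing in earlier actions and in the path of the state.

For sets of islands $A$ and $B$, let $\tau(A,B)$ be the first time at which $B$ is reached from $A$ by a path of successive firings. By memorylessness, $\tau(A,B)$ has the law of the distance from $A$ to $B$ when links have independent $\mathrm{Exp}(1)$ lengths. In particular, $\tau(A,B)$ and $\tau(B,A)$ have the same law. In the absence of switches and trembles, the right islands are exactly those reached from the initially right ones.

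\begin{lemma}\label{lem:fpp}
If $A$ and $B$ are joined by a path and $\tau=\tau(A,B)$, then for every $s>0$,
\[
\E e^{s\tau/(1+s)}\cdot\E e^{-s\tau}\le1 .
\]
\end{lemma}

\begin{proof}
The set $U_t$ reached from $A$ is a Markov chain. It adds a neighboring island $j$ at a rate $r_j\ge1$, the number of links from $U_t$ to $j$. Let $h(U)=\E e^{-s\tau(U,B)}$, which equals $1$ if $U$ meets $B$. Otherwise put $u_j=h(U\cup\{j\})/h(U)-1\ge0$. Conditioning on the first step gives $\sum_jr_ju_j=s$, so each $u_j\le s$. The generator applied to $1/h$ is
\[
-\frac1{h(U)}\sum_j\frac{r_ju_j}{1+u_j}\le-\frac{s}{1+s}\cdot\frac1{h(U)} .
\]
Hence $e^{st/(1+s)}/h(U_t)$, stopped at $\tau$, is a supermartingale. Fatou's lemma gives $\E e^{s\tau/(1+s)}\le1/h(A)$.
\end{proof}

\begin{lemma}\label{lem:balance}
The following hold in the stationary process.
\begin{enumerate}
\item[(a)] An island that is right with probability $w$ changes its action at rate $\mu(2w-1)$. In particular $w\ge1/2$.
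\item[(b)] Let $p_+$ and $p_-$ be the probabilities that a given component is all right and all wrong. Then $\mu p_+\le(\mu+\epsilon)p_-$. The component enters consensus, and leaves it, at rate at most $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
An island becomes wrong only through a switch, at rate $\mu w$. It becomes right through a switch, at rate $\mu(1-w)$, or by changing its action. Equating the two flows gives (a). A component becomes all wrong at rate $\mu p_+$ and ceases to be so at rate at most $(\mu+\epsilon)p_-$. Only a tremble ends a consensus. This gives (b).
\end{proof}

\subsection*{Proof of Lemma \ref{lem:bne}}

Suppose that island $i$ learns the state for the $k$th time at time $s$, and say $\theta(s)=1$. Fix $t>s$. Condition on the entire history up to $s$ and on all link and tremble clocks. Let $E$ be the event that $i$ does not learn the state again in $(s,t]$. We may assume that $i$ has no tremble in this interval. Then $E$ is the event that, in the dynamics with $i$ held at $1$, every partner that $i$ meets in $(s,t]$ plays $1$.

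By monotonicity, $E$ is increasing in the values of $\theta$ at the finitely many clock times. These values and $\theta(t)$ form a two-state Markov chain that keeps its value with probability at least $1/2$ at each step. Their law is log-supermodular, so increasing events are positively correlated (Fortuin, Kasteleyn and Ginibre, 1971). Thus $\P(\theta(t)=1\mid E)\ge\P(\theta(t)=1)\ge1/2$ under our conditioning. The island's information is coarser than what we conditioned on, so action $1$ is a best response. Before the island first learns the state, the same argument applies to action $0$, with $s=0$ and $\theta(0)$ left random. \qed

\subsection*{Proof of Proposition \ref{prop:small}}

A diverse profile has a right island $i$. Let $X=\max_j\tau(i,j)$. Each $\tau(i,j)$ is stochastically at most a sum of $D$ independent $\mathrm{Exp}(1)$ variables. So $\E e^{X/2}\le2^Dn$, and $\E X\le2\log(2^Dn)$. Consensus is reached before the next switch with probability at least
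\[
\E e^{-\mu X}\ge q:=(2^Dn)^{-2\mu}.
\]
The same holds after every switch, so by Wald's identity the expected time to consensus is at most $1/(\mu q)$.

By Lemma \ref{lem:balance}(b), the stationary probability of a diverse profile is then at most $\epsilon/(\mu q)$, and $p_+-p_-\le\epsilon/\mu$. Hence $2\mathcal S^G-1\le2\epsilon/(\mu q)$. \qed

\subsection*{Proof of Theorem \ref{thm:ratchet}}

Consider an arm whose root plays $0$. The case of action $1$ is symmetric. We bound the profile from above by a simpler Markov chain.

Let $(k,abc)$ denote the profile in which $(x_k,y_k,z_k)$ play $(a,b,c)$, the root and all earlier cells play $0$, and all other islands play $1$. The \emph{bounding chain} has states $(k,abc,\theta)$. We call $k$ the \emph{index} and $(abc,\theta)$ the \emph{phase}. Its transitions are as follows.
\[
\begin{array}{l|l|l}
\text{State}&\text{After a firing [rate]}&\text{After a switch }[\mu]\\\hline
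(k,111,0)&(k,101,0)\ [1]&(k,111,1)\\
(k,001,0)&(k+1,111,0)\ [2]&(k,001,1)\\
(k,111,1)&(k-1,001,1)\ [1]&(k,111,0)\\
(k,001,1)&(k,011,1)\ [2]&(k,001,0)\\\hline
(k,101,0)&(k,001,0)\ [M],\quad(k,100,0)\ [2]&(k,111,1)^*\\
(k,100,0)&(k+1,111,0)\ [M]&(k,111,1)^*\\
(k,011,1)&(k,111,1)\ [M],\quad(k-1,001,1)^*\ [1]&(k,011,0)\\
(k,011,0)&(k,001,0)\ [M+1]&(k,011,1)
\end{array}
\]
These are the transitions of the true dynamics, driven by the same clocks, with two exceptions. In the three starred entries, some actions are raised from $0$ to $1$ after the true transition. In state $(k,100,0)$, firings of the link from $z_k$ to $y_{k+1}$ are ignored, which amounts to raising $y_{k+1}$ back to $1$.

We first let $k$ range over all integers, and write $\mathcal A$ for the generator.

\begin{lemma}\label{lem:drift}
If $M$ is large enough, depending only on $\mu$, there are $a,b>0$ and a function $V$ of the state such that
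\[
ce^{-ak}\le V\le Ce^{-ak}\qquad\text{and}\qquad\mathcal AV\le-bV.
\]
\end{lemma}

\begin{proof}
Call the first four phases in the table \emph{slow} and the others \emph{fast}. Put $s_1=1/(1+\mu)$, $s_2=1/(2+\mu)$ and $J=1/\mu$. Let $H=k(s_1+s_2)+g(\text{phase})$, where
\[
g(111,0)=0,\quad g(001,0)=s_1,\quad g(111,1)=s_1-J,\quad g(001,1)=s_1+s_2-J .
\]
In a fast phase, define $H$ as the expected value of $H$ at the next visit to a slow phase. Then $\mathcal AH=0$ in fast phases, and $g$ is bounded uniformly in $M$. The table gives $g(100,0)=s_1+s_2+O(1/M)$ and $g(011,0)=s_1+O(1/M)$. Consequently,
\begin{align*}
g(101,0)-g(001,0)&=\frac{2s_2-\mu J+O(1/M)}{M+2+\mu}=-\frac{\mu s_2}{M}+O(M^{-2}),\\
g(011,1)-g(111,1)&=\frac{-s_1+\mu J+O(1/M)}{M+1+\mu}=\frac{\mu s_1}{M}+O(M^{-2}).
\end{align*}
Using $(1+\mu)s_1=(2+\mu)s_2=\mu J=1$, we find that $\mathcal AH=0$ in phases $(001,0)$ and $(111,1)$, while
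\[
\mathcal AH(111,0)=-\frac{\mu s_2}{M}+O(M^{-2}),\qquad
\mathcal AH(001,1)=\frac{2\mu s_1}{M}+O(M^{-2}).
\]

The phase is an irreducible Markov chain on eight states. Let $\pi$ be its stationary distribution. As $M\to\infty$, the fast phases have mass $O(1/M)$. The chain watched on the slow phases converges to one in which $111\to001$ at rate $1$, $001\to111$ at rate $2$, and $\theta$ switches independently. So $\pi(111,0)\to1/3$ and $\pi(001,1)\to1/6$, and
\[
v:=\pi(\mathcal AH)=\frac{\mu(s_1-s_2)}{3M}+o(1/M).
\]
Since $s_1>s_2$, we can fix $M$ with $v>0$.

The function $v-\mathcal AH$ depends only on the phase and has $\pi$-mean zero. It therefore equals $\mathcal A\psi$ for some function $\psi$ of the phase. Then $\Phi=H+\psi$ has bounded jumps and satisfies $\mathcal A\Phi=v$. For small $\eta>0$, the function $V=e^{-\eta\Phi}$ satisfies $\mathcal AV\le(-\eta v+C\eta^2)V\le-\eta vV/2$.
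\end{proof}

Fix this $M$ from now on. In an arm of length $\ell$, the index runs from $1$ to $\ell+1$, and $(\ell+1,111)$ means that the whole arm plays $0$. If the exit link fires in state $(\ell+1,111,0)$, we leave the state unchanged and record a \emph{delivery}. When the index would drop to $0$, the chain \emph{fails} and is killed. Let $\zeta$ be the time of failure.

The chain depends only on the link clocks and the state. It differs from the true dynamics only by raising actions, and it assigns action $1$ to everything outside the arm. By monotonicity, if it dominates the true profile initially, it does so until it fails or a tremble hits the arm. Until then, \emph{the root plays $0$, and the core plays $0$ at every delivery.}

\begin{lemma}\label{lem:arm}
There are $p,C_1>0$ such that the following hold for all large $\ell$.
\begin{enumerate}
\item[(a)] From any state with index $k$, $\ \P(u<\zeta\le t)\le C(e^{-ck-cu}+te^{-c\ell})$ for $0\le u\le t$.
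\item[(b)] From $(1,111,0)$, $\ \P(\zeta>t)\ge p-Cte^{-c\ell}$.
\item[(c)] From any state, if $u\ge C_1\ell$ and $R>0$, then
\[
\P\big(\zeta>u+R\text{ and there is no delivery in }(u,u+R]\big)\le Ce^{-cR}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_t$ be the value of $V$ at time $t$, and $\varphi(t)=\E[V_t;\zeta>t]$. Suppressing the jump at index $\ell+1$ raises $\mathcal AV$ by at most $Ce^{-a\ell}$, and killing only lowers it. Hence
\[
\varphi(t)\le Ce^{-ak-bt}+Ce^{-a\ell}.
\]
Failure occurs at rate at most $1$, and only from index $1$, where $V\ge c$. So $\P(u<\zeta\le t)\le C\int_u^t\varphi$, which gives (a).

For (b), choose $k_0$ with $Ce^{-ck_0}\le1/2$ in (a). The chain reaches index $k_0$ before the first switch with some probability $2p>0$. Apply (a) from there with $u=0$.

For (c), kill the chain also at deliveries after time $u$. Then $\mathcal AV\le-bV$ in every state from time $u$ on. Since $V\ge ce^{-a\ell}$, the probability in (c) is at most $Ce^{a\ell}e^{-bR}\varphi(u)$. This is at most $Ce^{-bR}$ when $u\ge a\ell/b$.
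\end{proof}

To prove the theorem, attach two arms of length $\ell=\lfloor(n-1)/(4M+12)\rfloor$ to a core made of the remaining agents. Arrange the strong links in each island as a path, so that degrees are bounded. Start one arm at all $0$ and the other at all $1$. Both bounding chains start at index $\ell+1$, and consensus requires one of them to fail. By Lemma \ref{lem:arm}(a), this happens by time $t$ with probability at most $C(1+t)e^{-c\ell}$. The first claim follows. The second is Proposition \ref{prop:small} with $D\le n$. \qed

\subsection*{Proof of Theorem \ref{thm:main}: Lower Bound}

Fix a network with loss $L$ and run the stationary process. We may assume $L\le1/8$. Let $F_t$ be the fraction of agents who are wrong, so that $\E F_t=L$. The event $B=\{F_0\le2L\}$ has probability at least $1/2$. On $B$, the set $A$ of islands that are right at time $0$ contains at least $3/4$ of the agents, and at most $2nL$ islands lie outside it. Let $\sigma$ be the time of the first switch.

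\medskip\noindent\textbf{Step 1: $L\ge cn^{-1/2}$.}
Let $Q_u$ be the number of links whose ends disagree at time $u$, in the process run without switches. Each firing of such a link converts a wrong island, so
\[
\E\Big[\int_0^1Q_u\,du\ \Big|\ B\Big]\le2nL.
\]
After $\sigma$, all of $A$ is wrong at least until one of these links fires, someone trembles, or the state switches again. This takes an exponential time of rate $r=Q_\sigma+\epsilon+\mu$. The minimum of that time and $1$ has mean at least $1/(1+r)$. By Jensen's inequality and $\epsilon\le1$,
\[
2L=\E\int_0^2F_t\,dt\ \ge\ \frac38\,\E\Big[\int_0^1\frac{\mu e^{-\mu u}\,du}{2+\mu+Q_u}\ \Big|\ B\Big]\ \ge\ \frac38\cdot\frac{\mu e^{-\mu}}{2+\mu+2nL}.
\]
Thus $L(1+nL)\ge c$, which gives the claim.

\medskip\noindent\textbf{Step 2: $L\ge cn^{-\mu/(1+\mu)}/\log n$.}
Let $T=2+\log(1+4nL)$. Consider the event that $\sigma\in[T,T+1]$ and there is no switch or tremble in $I=(\sigma,\sigma+1/T]$. It has probability at least $ce^{-\mu T}$, and it is independent of the link clocks and of the situation at time $0$. Condition on this event and on an initial situation in $B$.

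All of $A$ is wrong at time $\sigma$. If an island of $A$ becomes right during $I$, then some $j\notin A$ was not reached from $A$ during $[0,T]$, and $A$ is reached from $j$ during $I$. These two events involve disjoint time intervals. With $\tau=\tau(j,A)$, Markov's inequality and Lemma \ref{lem:fpp} with $s=T$ bound their joint probability by
\[
\P(\tau>T)\,\P(\tau\le1/T)\le\exp\Big(1-\frac{T^2}{1+T}\Big)\le e^{2-T}.
\]
If $j$ is not connected to $A$, the probability is zero. The sum over $j$ is at most $2nLe^{2-T}\le1/2$. So with conditional probability at least $1/2$, all of $A$ is wrong throughout $I$, and
\[
2L=\E\int_T^{T+2}F_t\,dt\ge\frac{ce^{-\mu T}}{T}.
\]
Step 1 gives $nL\ge c$, so the right side is at least $c(nL)^{-\mu}/\log n$. Rearranging proves the claim.

\medskip\noindent\textbf{Step 3: $L\ge c\delta$.}
If $\epsilon>\min\{\mu,1/64\}$, then $\delta\le C/n$ and Step 1 suffices. Otherwise take a component with $n'$ agents, of whom $w$ are wrong on average. Suppose that $w\le n'/12$. Then $p_-\le1/12$, and Lemma \ref{lem:balance}(b) gives $p_++p_-\le1/4$. So with probability at least $1/4$, the component is diverse at time $0$ and has at most $2w$ wrong islands.

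While it is diverse, wrong islands are converted at total rate at least $1$. Without switches, it therefore reaches consensus by time $4w$ with probability at least $1/2$. The expected number of entries into consensus during $[0,4w]$ is at most $4w\epsilon$. Hence
\[
4w\epsilon\ge\tfrac18e^{-4\mu w},\qquad\text{and so}\qquad w\ge\frac{\log(1/(8\epsilon))}{4(\mu+1)}\ge\frac{\log(1/\epsilon)}{8(\mu+1)}.
\]
In all cases $w\ge c\min\{n',\log(1/\epsilon)\}$. Summing over components gives $nL\ge c\min\{n,\log(1/\epsilon)\}$.

Since $\mu/(1+\mu)=\lambda/(\lambda+2\gamma)$, the three steps prove the lower bound. \qed

\subsection*{Proof of Theorem \ref{thm:main}: Upper Bound}

We first show that a core with many leaves is rarely wrong, provided it is rarely stuck on one action for long.

\begin{lemma}\label{lem:core}
Consider the stationary process on any network in which an island, the core, has $m$ leaves. For $R>0$, let $\mathcal G$ be the event that no leaf trembles in $(-2R,0]$ and the core changes its action in each of $(-2R,-R]$ and $(-R,0]$. Let $T,T'$ be independent $\mathrm{Exp}(\mu)$ variables. Given them, let $N$ be binomial with parameters $m$ and $(1-e^{-T'})e^{-T}$. Then
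\[
\P(\text{the core is wrong})\le\P(\mathcal G^c)+(1+\mu R)\,\E\frac{\mu}{\mu+N}.
\]
\end{lemma}

\begin{proof}
Let $0<t_1<t_2<\cdots$ be the times at which the core changes its action, and let $\sigma_i$ be the first switch after $t_i$. The core is right on $[t_i,\sigma_i)$, so $t_{i+1}>\sigma_i$. For $i\ge2$, let $N_i$ count the leaves whose link fires in $(t_{i-1},\sigma_{i-1})$ but not in $(t_i,\sigma_i)$. By the strong Markov property, $N_i$ has the law of $N$ given the history at $t_{i-1}$. Barring trembles of leaves, these leaves hold the core's previous action at $\sigma_i$, and are then right.

Let $U_i$ be the time from $\sigma_i$ until one of these $N_i$ links fires or the state switches. Put $W_i=U_i+R$ if the switch comes first, and $W_i=U_i$ otherwise. Given the history at $t_{i-1}$, the mean of $W_i$ is $\E[(1+\mu R)/(\mu+N)]$.

Call a time $u\ge2R$ \emph{costly} if the core is wrong at $u$ and the event $\mathcal G$ shifted to $u$ holds. Then $u\in[\sigma_i,t_{i+1})$ for some $i\ge2$, with $u<t_i+R$, and no leaf has trembled in $[t_{i-1},u]$. If the firing comes first, then $u<\sigma_i+U_i$, since that firing would change the core's action. In either case, the costly times in $[t_i,t_{i+1})$ have measure at most $W_i$.

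The times $t_i$ occur at rate at most $\mu$, by Lemma \ref{lem:balance}(a). Sum $W_i$ over the $i$ with $t_{i-1}\le t$, take expectations, divide by $t$ and let $t\to\infty$. This bounds the probability that a given time is costly by $\mu\,\E[(1+\mu R)/(\mu+N)]$.
\end{proof}

Put $\beta=\min\{1,\mu\}$, so that $\kappa=\beta/(1+\beta)$. A binomial variable $N$ with mean $\bar N$ satisfies $\E[1/(1+N)]\le\min\{1,1/\bar N\}\le\bar N^{-\alpha}$ for $0<\alpha<\beta$. Since $1/(1-e^{-T'})\le1+1/T'$,
\[
\E\frac{\mu}{\mu+N}\le Cm^{-\alpha}\,\E(1+1/T')^{\alpha}\;\E e^{\alpha T}\le\frac{Cm^{-\alpha}}{(1-\alpha)(\mu-\alpha)} .
\]
Taking $\alpha=\beta-1/\log m$ gives, for large $m$,
\begin{equation}\label{eq:N}
\E\frac{\mu}{\mu+N}\le Cm^{-\beta}\log^2m .
\end{equation}

\medskip\noindent\textbf{The network.}
For a large constant $A_0$ depending only on $\mu$, set
\[
m=\lceil n^{1-\kappa}\rceil,\qquad\ell=\lceil A_0\log(n/\epsilon)\rceil,\qquad K=\lceil A_0\log(n/\ell)\rceil,\qquad R=A_0\log n .
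\]
If $n$ is bounded or $\ell/n$ is bounded away from zero, then the claimed upper bound exceeds $1$ for a suitable $C$. So assume that $n$ is large and $\ell/n$ is small. Take the anchored star with $m$ leaves and $K$ arms of length $\ell$. These use $m+2(M+3)K\ell<n$ agents, and the rest form the core. It remains to bound $\P(\mathcal G^c)$ in the stationary process, which we run over all real times.

\medskip\noindent\textbf{The last trembles are well separated.}
Let $-u_j$ be the time of the last tremble in arm $j$ before time $0$. The $u_j$ are independent exponentials of rate $\rho=2(M+3)\ell\epsilon/n$. Independently of them, each of these trembles hits the root of its arm with probability $1/2$. Call the $u_j$ \emph{regular} if they all lie in $[C_1\ell+2R,\ n^2/\epsilon]$ and any two differ by more than $R+1$.

Since $\epsilon\le1$, we have $\epsilon\ell\le C\log n$ and $\epsilon\ell^2\le C\log^2n$. Also $K\le C\log n$. So regularity fails with probability at most
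\[
K\rho(C_1\ell+2R)+Ke^{-n}+K^2\rho(R+1)\le\frac{C\log^4n}{n}.
\]
Condition on regular values of the $u_j$. This does not affect the law of the state or of the link clocks.

\medskip\noindent\textbf{Both actions are stored.}
Fix an action, say $0$. If the last tremble in arm $j$ hit the root and $\theta(-u_j)=0$, then the root plays $0$ at that time. In this case, start a bounding chain for the arm at time $-u_j$ from $(1,111,0)$. Call the arm \emph{seeded} if such a chain is started and survives for time $R$.

Examine the arms in the order of their last trembles. By regularity, whether the earlier arms are seeded is decided before time $-u_j-1$. Given the past at that time, $\theta(-u_j)=0$ with probability at least $(1-e^{-2\mu})/2$. By Lemma \ref{lem:arm}(b), arm $j$ is then seeded with conditional probability at least $p'=p(1-e^{-2\mu})/8$. If $A_0\ge1/p'$, the probability that no arm is seeded is at most $(1-p')^K\le\ell/n$.

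\medskip\noindent\textbf{Stored actions reach the core.}
Consider the event that a given arm is seeded, but its chain fails by time $0$ or makes no delivery in one of $(-2R,-R]$ and $(-R,0]$. By Lemma \ref{lem:arm}(a) and (c), its probability is at most
\[
C\Big(e^{-cR}+\frac{n^2}{\epsilon}e^{-c\ell}\Big)\le\frac Cn,
\]
if $A_0$ is large. No tremble hits arm $j$ in $(-u_j,0]$, so its chain dominates the true profile until it fails. Outside the exceptional events, the core therefore plays $0$ at some time in each of the two intervals.

The same argument applies to action $1$. A leaf trembles in $(-2R,0]$ with probability at most $2Rm/n$. Altogether,
\[
\P(\mathcal G^c)\le\frac{2Rm}{n}+\frac{2\ell}{n}+\frac{C\log^4n}{n}.
\]

\medskip\noindent\textbf{Conclusion.}
Count every agent outside the core as wrong. By Lemma \ref{lem:core} and \eqref{eq:N},
\[
L^G\le\frac{m+CK\ell}{n}+\P(\mathcal G^c)+CRm^{-\beta}\log^2m\le C\Big(n^{-\kappa}\log^3n+\frac\ell n\log\frac n\ell\Big).
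\]
Finally, $\max\{\delta,1/n\}\le\ell/n\le C(\delta+(\log n)/n)$. So the last term is at most $C\delta\log(e/\delta)+C(\log^2n)/n$. \qed

\subsection*{Proof of Theorem \ref{thm:speed}}

Put $s=\sqrt{\mu\log n}$. We may assume $s\le1$, since the bound is otherwise trivial. Fix an island $o$ and restrict attention to its component. We show that $o$ rarely changes its action, and then apply Lemma \ref{lem:balance}(a).

Start from any situation in which $o$ is right, as it is just after a change of action. The switches divide time into periods of independent $\mathrm{Exp}(\mu)$ lengths $T_1,T_1',T_2,T_2',\dots$. The periods $T_r$ and $T'_r$ form \emph{round} $r$. We drive each period by a fresh copy of the link clocks, defined on all of $[0,\infty)$.

\medskip\noindent\textbf{A reference metric.}
Give the links auxiliary independent $\mathrm{Exp}(1)$ lengths, and let $d$ be the resulting shortest-path metric. Let $\bar d$ be the largest $d$-distance between adjacent islands. Then $\E\bar d\le1+2\log n$. For a period with passage times $\tau$, define
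\[
\xi=\max_{i,j}\max\big\{\tau(i,j)-(1+s)d(i,j),\ d(i,j)-(1+s)\tau(i,j)\big\}\ge0 .
\]
Since $\tau(i,j)$ and $d(i,j)$ are independent and have the same law, Lemma \ref{lem:fpp} gives $\E e^{s\xi/(1+s)}\le2n^2$. Hence $\E\xi\le(2/s)\log(2n^2)$.

Let $\xi_r,\xi'_r$ belong to the two periods of round $r$, and put
\[
e_r=s(T_r+T_r')+\xi_r+\xi_r'+\bar d .
\]
For $n\ge2$ we have $\log(2n^2)\le3\log n$ and $1+2\log n\le4\log n$. So $\mu\E e_r\le2s+12s+4s^2\le18s$. Fix a realization of $d$ for which $\bar e=\E[e_r\mid d]\le18s/\mu$. The clocks and period lengths of different rounds are now independent and identically distributed.

\medskip\noindent\textbf{The distance to the other action.}
Let $\Delta\in(0,\infty]$ be the $d$-distance from $o$ to the islands that disagree with it, at the start of a round without trembles.

Suppose that $j$ disagrees with $o$ at the end of the first period. Then it did so at the start, so $d(o,j)\ge\Delta$. On a shortest path from $o$ to $j$, let $i$ be the last island with $d(o,i)<\Delta$. Then $d(o,i)\ge\Delta-\bar d$, and $i$ was right at the start. So $\tau(i,j)>T_r$, which gives $d(i,j)\ge(1-s)T_r-\xi_r$. Therefore
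\[
d(o,j)\ge\Delta+(1-s)T_r-\xi_r-\bar d .
\]
In the second period, the other action travels a $d$-distance of at most $(1+s)T'_r+\xi'_r$. So if $\Delta+T_r-T_r'-e_r>0$, then $o$ keeps its action, and the new distance is at least this number.

Let $Z_0=0$ and $Z_r=Z_{r-1}+T_r-T'_r-e_r$. Let $\nu$ be the first round in which $Z_r\le0$ or a tremble occurs. It has finite mean because $\epsilon>0$. By induction, $o$ keeps its action at least until the end of the first period of round $\nu$. By Wald's identity, the mean time between its changes of action is at least $\E\nu/\mu$. Lemma \ref{lem:balance}(a) then gives
\begin{equation}\label{eq:nu}
2\,\P(o\text{ is right})-1\le1/\E\nu .
\end{equation}

\medskip\noindent\textbf{A lower bound on $\E\nu$.}
Put $z^*=(\mu\epsilon)^{-1/2}$. Define $f(z)=z$ for $z\le0$, $f(z)=z-z^2/(2z^*)$ on $[0,z^*]$, and $f(z)=z^*/2$ for $z\ge z^*$. This function is $1$-Lipschitz and its derivative is $(1/z^*)$-Lipschitz. The variable $T_r-T_r'$ has mean $0$ and variance $2/\mu^2$. Optional stopping therefore gives
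\[
\E f(Z_\nu)\ge-\Big(\bar e+\frac1{\mu^2z^*}\Big)\E\nu .
\]
On the other hand, $f(Z_\nu)\le0$ unless round $\nu$ contains a tremble, and this has probability at most $(2\epsilon/\mu)\E\nu$. If $T_1'>T_1$, then $\nu=1$ and $f(Z_\nu)\le T_1-T_1'$. Since $\E(T_1'-T_1)_+=1/(2\mu)$,
\[
\E f(Z_\nu)\le\frac{z^*\epsilon}{\mu}\,\E\nu-\frac1{2\mu}.
\]
The two bounds give $1/\E\nu\le2\mu\bar e+4\sqrt{\epsilon/\mu}$. By \eqref{eq:nu},
\[
\P(o\text{ is right})\le\frac12+18\sqrt{\mu\log n}+2\sqrt{\epsilon/\mu}.
\]
Averaging over agents and returning to the original time units proves the first claim.

\medskip\noindent\textbf{The converse.}
In rescaled time, $\mu\le1/2$, the ratio $\epsilon/\mu$ is fixed, and $\mu\log m\to\infty$, where $m=\lfloor\sqrt n\rfloor$. Apply Lemma \ref{lem:core} with $R=R_0/\mu$ for a constant $R_0$. With probability tending to one, $T\le\frac12\log m$ and $T'\ge m^{-1/4}$. So $N\to\infty$ in probability, and the second term in the lemma vanishes. The probability that a leaf trembles in $(-2R,0]$ also vanishes.

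The core trembles at rate at least $\epsilon/2$, and it changes its action in any interval in which it trembles in both states. For an interval of length $R$, the probability that this fails has a bound that depends only on $\epsilon/\mu$ and $R_0$ and tends to zero as $R_0\to\infty$. Letting $n\to\infty$ and then $R_0\to\infty$ shows that the core is right with probability tending to one. Since $m/n\to0$, welfare tends to $1$. \qed

\end{document}
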